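\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{The distance between stationary points and global minima of semilinear optimal control problems with large desired states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small {\bf Abstract:} We consider the tracking problem for $-\Delta y+|y|^{m-1}y=u$, $m\geq 3$, in two and three dimensions, with a continuous lower bound and a positive constant upper bound on the state. Let $y_0$ be the desired state, $\alpha$ the control cost and $\sigma=\alpha^{-1/(2m-2)}$. For unconstrained controls and $y_0\geq -F\sigma$ we prove that every stationary state differs from a globally optimal one by at most $C\sigma\exp(-c\,\alpha^{-1/4}\dist(x,\{y_0<\sigma\}))$. The constants depend only on $m$ and $F$, so that neither $y_0$ nor the adjoint state has to be small. If $y_0\geq\sigma$, a stationary point is the unique global minimum, also under compatible control bounds. For $m=3$ and unconstrained controls, $y_0\geq0$ suffices. In these two cases we obtain, on convex polygons and for sufficiently regular state constraints, a finite element error estimate for all discrete stationary points with bounded adjoint states. Examples show that the level $\sigma$ cannot be lowered by a factor independent of $m$, and that the results for unconstrained controls fail under the constraint $u\geq0$.}

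\section{Introduction}
The subject of this paper is the control problem
\[
(\mathbb{P})\quad \min_{u\in U_{ad}} J(u):=\frac12\|y-y_0\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2
\]
with the state equation
\begin{equation}\label{state}
-\Delta y+\phi(y)=u \ \mbox{ in }\Omega,\qquad y=0\ \mbox{ on }\partial\Omega,\qquad \phi(s)=|s|^{m-1}s,
\end{equation}
and the state constraints
\begin{equation}\label{constraints}
y\geq y_a\ \mbox{ on }K\subset\Omega,\qquad y\leq y_b\ \mbox{ in }\Omega .
\end{equation}
The data are specified in Section~\ref{sec:assumptions}; in particular $m\geq3$ and $y_b$ is constant. The problem is not convex, and the usual algorithms only produce stationary points, that is, solutions of the first order conditions. Ahmad Ali, Deckelnick and Hinze \cite{ADH1} showed that a stationary point is a global minimum if a certain $L^q$--norm of its adjoint state does not exceed an explicit constant $\eta$. In \cite{ADH2} they derived a finite element error estimate, assuming that the norms of the discrete adjoint states stay below $\kappa\eta$ with $\kappa<1$. These results give no information when the adjoint state is large. In the absence of control bounds this is the case whenever the optimal control is large.

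We show that a \emph{lower} bound on $y_0$ can take the place of this smallness condition. The relevant level is
\[
\sigma:=\alpha^{-\frac{1}{2m-2}}.
\]
Our main result, Theorem~\ref{thm:main}, applies to unconstrained controls and desired states that are bounded below. It estimates the distance between an arbitrary stationary state and a globally optimal one, uniformly in $\Omega$ and in the size of the positive part of $y_0$. This distance decays exponentially away from the set $\{y_0<\sigma\}$. It vanishes if $y_0\geq\sigma$, in which case control bounds are admitted (Theorem~\ref{thm:level}), and also if $m=3$ and $y_0\geq0$ (Theorem~\ref{thm:cubic}).

The central step is a pointwise lower bound for stationary controls that does not depend on $\Omega$ or on $\sup y_0$. The optimality system is not cooperative, and the natural barrier $u=\eps\phi(y)$ misses the required differential inequality by a term of order $\eps^2$. We close this gap by showing that, near a point of contact with the barrier, the state would have to concentrate at two different values with respect to two overlapping Gaussian measures.

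We proceed as follows. \S~\ref{sec:setting} contains the assumptions, the first order conditions and the discretization. The results on global minima are stated and proved in \S~\ref{sec:global}, and the error estimate in \S~\ref{sec:error}. The two examples of \S~\ref{sec:examples} mark the limits of the theory.

Let us comment on related work. The closest result known to us is \cite[Theorem~2.1, Lemma~2.2]{ADH3}, where global optimality is deduced from a sign of the adjoint state. That sign is verified for problems without state constraints in which $0\leq u\leq u_b<\infty$ and $y_0$ lies above every attainable state. No such relation is assumed here, and the adjoint state may change sign. Multiple global minima have been constructed in \cite{Pighin} for boundary and localized controls with desired states that change sign, and in \cite{CH} for functionals that also contain a desired control. Error estimates near a local solution with quadratic growth are proved in \cite{NPR}. Quantitative conditions for local optimality in the case $\alpha=0$ can be found in \cite{FJ}.

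Several of our tools are borrowed. Inequality \eqref{basic} is from \cite{ADH1}, and the error analysis adapts arguments of \cite{ADH1,ADH2}. The treatment of the contact set goes back to the biharmonic obstacle problem, see \cite{CF} and, for control problems, \cite{CMV}. Convex invariant sets for elliptic systems are due to \cite{Weinberger}. Pointwise inequalities for other fourth order equations, obtained in the whole space by means of gradient terms, appear in \cite{FWX}. The comparison of two measures through their Hellinger affinity is familiar from statistics \cite{LeCam}.

\section{Problem Setting and Discretization}\label{sec:setting}

\subsection{Assumptions}\label{sec:assumptions}
\begin{itemize}
\item $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain.
\item $\phi(s)=|s|^{m-1}s$ with a real number $m\geq3$.
\item $y_0\in L^2(\Omega)$ and $\alpha>0$.
\item $K\subset\Omega$ is compact and may be empty, $y_a\in C(K)$, and $y_b\in(0,\infty]$ is a constant with $y_a<y_b$ on $K$.
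\item $U_{ad}=\{u\in L^2(\Omega):u_a\leq u\leq u_b \mbox{ a.e.}\}$, where the constants $-\infty\leq u_a\leq u_b\leq\infty$ satisfy $u_b\geq0$ and $u_a<\phi(y_b)$.
\end{itemize}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2(\Omega)$, and $s^\pm=\max(\pm s,0)$.

\subsection{The State Equation and the First Order Conditions}
Let $G$ be the Green operator of $-\Delta$ with Dirichlet conditions. It maps $L^2(\Omega)$ onto $\mathcal V:=\{v\in H^1_0(\Omega):\Delta v\in L^2(\Omega)\}$, and $\mathcal V$ is compactly embedded in $C(\bar\Omega)$. The solution operator $\cG:L^2(\Omega)\to\mathcal V$ of \eqref{state} is a $C^2$--diffeomorphism with $\cG'(u)=(-\Delta+\phi'(y))^{-1}$, $y=\cG(u)$. The monotonicity of $\phi$ gives
\begin{equation}\label{split}
\|u\|^2\geq\|\Delta y\|^2+\|\phi(y)\|^2 .
\end{equation}

We call $\bar u\in U_{ad}$ \emph{stationary} if $\bar y=\cG(\bar u)$ satisfies \eqref{constraints} and there are $\bar p\in L^2(\Omega)$ and a finite measure $\bar\mu=\bar\mu_b-\bar\mu_a$, $\bar\mu_a,\bar\mu_b\geq0$, such that
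\begin{align}
&(\bar p,-\Delta v+\phi'(\bar y)v)=(\bar y-y_0,v)+\int v\,d\bar\mu\qquad\forall\,v\in\mathcal V,\label{adjoint}\\
&\bar u=\min\big(\max(u_a,-\bar p/\alpha),u_b\big),\label{projection}\\
&\supp\bar\mu_a\subset\{x\in K:\bar y=y_a\},\qquad\supp\bar\mu_b\subset\{\bar y=y_b\}.\label{support}
\end{align}
A local minimum $\bar u$ is stationary under the linearized Slater condition, which asks for some $u_0\in U_{ad}$ such that $\bar y+\cG'(\bar u)(u_0-\bar u)$ satisfies \eqref{constraints} strictly, see \cite[Theorem~5.2]{Casas}. We fix $z_0\in C_c^\infty(\Omega)$ with $z_0>y_a$ on $K$ and $z_0<y_b$ in $\Omega$. If $U_{ad}=L^2(\Omega)$, this function shows that $(\mathbb P)$ is feasible and that the Slater condition holds at every feasible point. In that case global minima exist and are stationary.

\subsection{Variational Discretization}
For a polygon $\Omega$ with a triangulation $\mathcal T_h$, let $X_{h0}\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions. We denote by $\cG_h(u)\in X_{h0}$ the Galerkin approximation of \eqref{state}. As in \cite{ADH2}, the discrete problem is
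\[
(\mathbb P_h)\quad\min_{u\in U_{ad}}J_h(u):=\frac12\|\cG_h(u)-y_0\|^2+\frac\alpha2\|u\|^2,
\]
where $\cG_h(u)$ has to satisfy \eqref{constraints} at the nodes. A feasible control $\bar u_h$ with state $\bar y_h$ is stationary for $(\mathbb P_h)$ if there are $\bar p_h\in X_{h0}$ and a measure $\bar\mu_h$ on the nodes such that the analogues of \eqref{projection} and \eqref{support} hold and
\begin{equation}\label{adjointh}
(\nabla\bar p_h,\nabla v_h)+(\phi'(\bar y_h)\bar p_h,v_h)=(\bar y_h-y_0,v_h)+\int v_h\,d\bar\mu_h\qquad\forall\,v_h\in X_{h0}.
\end{equation}

\section{Global Minima}\label{sec:global}

\begin{theorem}\label{thm:main}
Let $U_{ad}=L^2(\Omega)$ and $y_0\geq-F\sigma$ a.e.\ for some $F\geq0$. Let $Z\subset\bar\Omega$ be a closed set such that $y_0\geq\sigma$ a.e.\ in $\Omega\setminus Z$. There are constants $C,c>0$, depending only on $m$ and $F$, such that every stationary control $\bar u$ and every global minimum $u^*$ satisfy
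\begin{align}
|\cG(\bar u)(x)-\cG(u^*)(x)|&\leq C\sigma\exp\Big(-c\,\frac{\dist(x,Z)}{\alpha^{1/4}}\Big)\qquad\forall\,x\in\Omega,\label{main1}\\
J(\bar u)-J(u^*)&\leq C\sigma^2\,\big|\{x\in\Omega:\dist(x,Z)<C\alpha^{1/4}\}\big|.\label{main2}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:level}
Let $y_0\geq\sigma$ a.e. Then $(\mathbb P)$ has at most one stationary control, and such a control is the unique global minimum.
\end{theorem}

\begin{theorem}\label{thm:cubic}
Let $m=3$, $U_{ad}=L^2(\Omega)$ and $y_0\geq0$ a.e. Then $(\mathbb P)$ has exactly one stationary control, and it is the unique global minimum.
\end{theorem}

In the situations of Theorems~\ref{thm:level} and \ref{thm:cubic} we shall also see that every solution of \eqref{adjoint}--\eqref{support} satisfies, with $L:=-\Delta+\phi'(\bar y)$,
\begin{equation}\label{ssc}
Q(v):=\|v\|^2+\alpha\|Lv\|^2-\int_\Omega\bar p\,\phi''(\bar y)v^2\,dx\geq\frac\alpha{14}\|Lv\|^2\qquad\forall\,v\in\mathcal V.
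\end{equation}

\begin{remark}
Since $\phi$ is odd, each theorem has a mirror image for desired states that are bounded above. The lower state bound must then be constant, so the example with a pyramidal bound in \cite{ADH2} is not covered. Theorem~\ref{thm:cubic} is false for large $m$ by Proposition~\ref{prop:ex1}. We do not know the exact range of exponents for which it holds.
\end{remark}

\subsection{Preliminaries}
The substitution
\begin{equation}\label{scaling}
\hat y(x)=\sigma^{-1}y(\alpha^{1/4}x),\qquad\hat u(x)=\sigma^{-m}u(\alpha^{1/4}x),\qquad x\in\alpha^{-1/4}\Omega,
\end{equation}
applied to the data as well, preserves \eqref{state} and our assumptions. It turns $J$ into $\sigma^2\alpha^{d/4}$ times the functional with $\alpha=1$. \emph{For the rest of this section we therefore assume $\alpha=\sigma=1$.}

A function $z$ with $\Delta z\geq f\in L^2_{loc}$ in the sense of distributions is locally the sum of a subharmonic and a continuous function. We always use this representative. It is upper semicontinuous, and at each point it equals the limit of its means over small balls. Kato's inequality (see \cite{BP}) states that $\Delta\Phi(z)\geq\Phi'(z)f$ for convex nondecreasing $\Phi$, where $\Phi'$ is the left derivative.

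Next, let $y\in\mathcal V$ and let $\gamma$ be Lipschitz continuous on the range of $y$ with $\gamma'\leq-\gamma^2$. For $\psi\in H^1_0(\Omega)\cap L^\infty(\Omega)$ we have the classical Hardy type inequality
\begin{equation}\label{hardy}
\int_\Omega(-\Delta y)\gamma(y)\psi^2\,dx=\int_\Omega\gamma'(y)|\nabla y|^2\psi^2+2\gamma(y)\psi\nabla y\cdot\nabla\psi\,dx\leq\|\nabla\psi\|^2 .
\end{equation}

Finally, we put $W:=\frac{3}{4m(m-1)}\leq\frac18$ and
\[
D(t,s):=\phi(t)-\phi(s)-\phi'(s)(t-s),\qquad E(t,s):=(\phi(t)-\phi(s))(t-s).
\]
The inequality $|s|^{m-2}\leq\frac1{m-1}+|s|^{m-1}$ and Taylor's formula yield
\begin{equation}\label{taylor}
W|\phi''(s)|\leq\tfrac38+\tfrac14\phi'(s),\qquad W|D(t,s)|\leq\tfrac3{16}(t-s)^2+\tfrac14E(t,s).
\end{equation}
If $\bar u$ is stationary, $u\in U_{ad}$ and $y=\cG(u)$, then \eqref{adjoint} with $v=y-\bar y$ and \eqref{projection} give
\begin{equation}\label{basic}
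J(u)-J(\bar u)+\int(y-\bar y)\,d\bar\mu\geq\frac12\|y-\bar y\|^2+\frac12\|u-\bar u\|^2-\int_\Omega\bar p\,D(y,\bar y)\,dx .
\end{equation}

The multiplier $\bar\mu_a$ has a favourable sign for our estimates. The first lemma disposes of $\bar\mu_b$.

\begin{lemma}\label{lem:contact}
Let $\bar u$ be stationary and $O:=\{x\in\Omega:\bar y(x)<y_b\}$. Then
\begin{equation}\label{subsol}
\Delta\bar p\geq\phi'(\bar y)\bar p-\bar y+y_0\quad\mbox{ in }O,\qquad\bar p\leq-\phi(\bar y)\quad\mbox{ in }\Omega\setminus O .
\end{equation}
For every $\xi\in\partial O$ we have $\bar y(\xi)\geq0$ and $\limsup_{x\to\xi}\big(\bar p+\phi(\bar y)\big)(x)\leq0$. In particular, $\bar p$ is bounded above.
\end{lemma}
\begin{proof}
By \eqref{adjoint}, $\bar p=G(\bar y-y_0-\phi'(\bar y)\bar p)+G\bar\mu_b-G\bar\mu_a$. The two measures have disjoint compact supports in $\Omega$. This gives the inequality in $O$ and the assertions for $\xi\in\partial\Omega$.

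Near the compact set $\mathcal C:=\Omega\setminus O$ we can write $\bar p+\phi(\bar y)=G\bar\mu_b-\chi$ with a continuous function $\chi$. Hence $\bar p$ is lower semicontinuous there. Let $\xi\in\mathcal C$. If $\bar p(\xi)>-\phi(y_b)$, then $\bar u\leq\max(u_a,-\bar p)<\phi(\bar y)$ near $\xi$. Thus $\Delta\bar y>0$ near a maximum point of $\bar y$, which is impossible. It follows that $G\bar\mu_b\leq\chi$ on $\mathcal C$.

Let $\mu_r$ be the restriction of $\bar\mu_b$ to $\bar B_r(\xi)$ and let $0<\varrho<r$. By the Maria--Frostman principle \cite[Chapter~5]{AG}, a constant that bounds a Green potential on the support of its measure bounds it everywhere. Therefore
\[
G\mu_\varrho\leq M_{\varrho,r}:=\max_{\mathcal C\cap\bar B_\varrho(\xi)}\big(\chi-G(\bar\mu_b-\mu_r)\big)\quad\mbox{ in }\Omega .
\]
As $G(\bar\mu_b-\mu_\varrho)$ is continuous at $\xi$, we obtain $\limsup_{x\to\xi}G\bar\mu_b(x)\leq M_{\varrho,r}+G\bar\mu_b(\xi)$. For $\varrho\to0$ the right hand side tends to $\chi(\xi)+G\mu_r(\xi)$. Since $G\bar\mu_b(\xi)<\infty$, we have $G\mu_r(\xi)\to0$ as $r\to0$.
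\end{proof}

\subsection{Desired States above the Level $\sigma$}

\begin{lemma}\label{lem:local}
Let $\bar u$ be stationary with $\bar p\leq M$ and $\bar y\geq-M$ in $\Omega$. There is $R>0$, depending only on $m$ and $M$, such that
\[
\bar p(x)\leq\min(W,\bar y(x))
\]
for every $x\in\Omega$ for which $y_0\geq1$ a.e.\ in $\Omega\cap B_R(x)$.
\end{lemma}
\begin{proof}
The assertion is clear outside $O$. In $O$ we use the following observation. Suppose that $\Delta z\geq f\in L^2(O)$, $z\leq2M$, $\limsup z\leq0$ at $\partial O$, and $f\geq\delta>0$ a.e.\ on $\{z>0\}\cap B_r(x_0)$, where $x_0\in O$ and $r^2\geq4dM/\delta$. Then $z(x_0)\leq0$. Indeed, $(z-\frac{\delta}{2d}|x-x_0|^2)^+$ is subharmonic in $O\cap B_r(x_0)$ by Kato's inequality, and it tends to zero at the boundary of this set.

We apply the observation three times, reducing the radius of the ball each time by an amount depending only on $m$ and $M$. The boundary conditions are supplied by Lemma~\ref{lem:contact}.

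First let $z=\bar p-W$. Since
\[
\max_{s>0}\frac{s-1}{s^{m-1}}=\frac{(m-2)^{m-2}}{(m-1)^{m-1}}\leq\frac1{2(m-1)},
\]
we have $s-1\leq\frac23W\phi'(s)$ for all $s\in\R$. Hence $W\phi'(s)-s+1$ has a positive infimum, and \eqref{subsol} yields $\bar p\leq W$. As $u_b\geq0$, this also gives $\bar u\geq-W$.

Next let $z=-\bar y-(\frac43W)^{1/m}$. On $\{z>0\}$ we have $\Delta z=\bar u-\phi(\bar y)\geq W/3$. Hence $\phi(\bar y)\geq-\frac43W$.

Finally let $z=\bar p-\bar y$, so that $\Delta z\geq f:=\phi'(\bar y)\bar p-\phi(\bar y)-\bar y+y_0+\bar u$. On $\{z>0\}$ we have $\bar y<\bar p\leq W$, and thus
\[
f\geq(m-1)\phi(\bar y)+1-2W\geq1-\tfrac1m-\tfrac14>\tfrac13 .
\]
This proves $\bar p\leq\bar y$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:level}:}
Let $\bar u$ be stationary. Lemma~\ref{lem:local}, with some finite $M$, shows that $\bar p\leq\min(W,\bar y)$ in $\Omega$. On $\{\bar y<0\}$ we then have $\bar u\geq0$ and $\Delta\bar y<0$. By the maximum principle this set is empty, so every stationary state is nonnegative.

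Let $u\in U_{ad}$ with $y=\cG(u)\geq0$. Then $D(y,\bar y)\geq0$, and the state equations give $\int_\Omega E(y,\bar y)\,dx\leq(u-\bar u,y-\bar y)$. From \eqref{basic} and \eqref{taylor} we infer that
\begin{equation}\label{growth}
J(u)-J(\bar u)+\int(y-\bar y)\,d\bar\mu\geq\tfrac3{16}\big(\|y-\bar y\|^2+\|u-\bar u\|^2\big).
\end{equation}
In the same way $Q(v)\geq\frac58\|v\|^2+\|Lv\|^2-\frac14(Lv,v)$, which implies \eqref{ssc}.

To exclude competitors that change sign, consider the problem
\[
\min\ J(u)+(1+\bar\mu_a(K))\,t\quad\mbox{ subject to }u\in U_{ad},\ t\geq0,\ y\geq y_a-t\mbox{ on }K,\ y\leq y_b .
\]
It has a solution by the direct method. Let $(u,t)$ be any solution. We check the linearized Slater condition at $(u,t)$. For the lower bound it suffices to increase $t$. For the upper bound take $u_0=\min(u,u_a^+)\in U_{ad}$. If $u_0=u$, then $y\leq\phi^{-1}(u_a^+)<y_b$. Otherwise $\cG'(u)(u_0-u)<0$ in $\Omega$ by the strong maximum principle.

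Hence multipliers exist, and $u$ is stationary for $(\mathbb P)$ with $y_a-t$ in place of $y_a$. By the first part of the proof $y\geq0$, so that \eqref{growth} applies. Since $(\bar u,0)$ is feasible and $\int(y-\bar y)\,d\bar\mu\leq t\bar\mu_a(K)$, the left hand side of \eqref{growth} is at most $-t$. Thus $(u,t)=(\bar u,0)$. In particular, $\bar u$ is the unique global minimum of $(\mathbb P)$, and there can be no second stationary control. \qed

\subsection{A Lower Bound for Stationary Controls}
For Theorem~\ref{thm:main} we need a value of $M$ in Lemma~\ref{lem:local} that depends only on $m$ and $F$. The following lemma deals with large values of the state.

\begin{lemma}\label{lem:touch}
There is $\eps_m\in(0,\frac1{64}]$, with $\eps_3=\frac1{64}$, such that the following holds for $0<\eps\leq\eps_m$. Let $O'\subset\R^d$ be open, let $Y\in C(O')$ be positive, and let $U\in L^2_{loc}(O')$ satisfy
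\[
\Delta Y\geq Y^m-\eps U,\qquad\Delta U\leq mY^{m-1}U,\qquad U\geq Y^m\quad\mbox{ in }O'.
\]
If $\{Y\geq\frac45,\ 2\eps U\leq Y^m\}$ is relatively compact in $O'$, then there is no point at which $Y=U=1$.
\end{lemma}
\begin{proof}
Suppose that $Y(0)=U(0)=1$. Put $\rho(\xi):=\xi^m-m\xi+m-1$ and $\nu:=\rho(\frac45)$. The function $\rho$ decreases on $(0,1)$, and $\rho(\xi)/(\xi-1)^2$ increases on $(0,\infty)$ by Taylor's formula. For $\xi>0$ we therefore have
\begin{equation}\label{cap}
\rho(\xi)<\nu\quad\Longrightarrow\quad\tfrac45<\xi<\tfrac65\ \mbox{ and }\ \rho(\xi)\geq25\nu(\xi-1)^2 .
\end{equation}
Let $\beta:=1+\frac{m\eps}{m-1}$ and $a(t):=(1-(m-1)\beta t)^{-1/(m-1)}$, so that $a'=\beta a^m$. Choose $t_1>0$ such that $a_1:=a(t_1)$ and $a_2:=a(4t_1)$ satisfy $a_2=\frac54a_1$. The numbers $a_1,a_2$ depend only on $m$. For $0\leq t\leq t_2:=4t_1$ we define
\[
\xi:=\frac{Y(x)}{a(t)},\qquad S(x,t):=\frac{U(x)}{a(t)^m}-m\xi+m-1\ \geq\ \rho(\xi)\ \geq\ 0 .
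\]
Then
\begin{align*}
\partial_tS&=-\beta ma^{m-1}\big[S+(m-1)(\xi-1)\big],\\
\Delta S&\leq ma^{m-1}\big[(\xi^{m-1}+\eps)(S+m\xi-m+1)-\xi^m\big].
\end{align*}
By the choice of $\beta$, the sum of the right hand sides equals
\begin{equation}\label{sum}
ma^{m-1}\big[(\xi^{m-1}+\eps-\beta)S+(m-1)(\xi^{m-1}-1)(\xi-1)+\eps\big].
\end{equation}
Note that $\eps-\beta\leq-1$. Let $\Lambda>0$ be an upper bound for
\[
\xi^{m-1}-1+(m-1)\frac{(\xi^{m-1}-1)(\xi-1)}{\rho(\xi)}\qquad\mbox{on }(\tfrac45,\tfrac65).
\]
On $\{S<\nu\}$ the expression \eqref{sum} is then at most $ma^{m-1}(\Lambda S+\eps)$. On this set we also have $Y>\frac45a\geq\frac45$ and $U\leq(1+\nu(\frac54)^m)Y^m$. If $2\eps_m(1+\nu(\frac54)^m)\leq1$, it is thus contained in a fixed compact subset of $O'$.

Let $T:=\min(S,\nu)$ in $O'$ and $T:=\nu$ outside $O'$. This function is Lipschitz continuous in $t$, uniformly in $x$. Kato's inequality and $\beta\geq1$ give
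\[
\partial_tT+\Delta T\leq ma^{m-1}(\beta\Lambda T+\eps)\quad\mbox{ in }\R^d\times(0,t_2).
\]
With the heat kernel $\Gamma_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$, the function $V(t):=\int T(x,t)\Gamma_t(x)\,dx$ hence satisfies $V'\leq ma^{m-1}(\beta\Lambda V+\eps)$. The means of $S(\cdot,0)$ over $B_r(0)$ tend to $S(0,0)=0$, so that $V(0+)=0$. Integration yields
\begin{equation}\label{variance}
V(t)\leq\frac{\eps}{\beta\Lambda}\big(a(t)^{m\Lambda}-1\big).
\end{equation}

We claim that $\sqrt{T(x,t_1)}+\sqrt{T(x,t_2)}\geq\sqrt\nu$ for all $x$. This is clear if one of the two values of $T$ equals $\nu$. Otherwise \eqref{cap} bounds the sum from below by
\[
5\sqrt\nu\,\Big(\frac{|Y-a_1|}{a_1}+\frac{|Y-a_2|}{a_2}\Big)\geq5\sqrt\nu\,\frac{a_2-a_1}{a_2}=\sqrt\nu .
\]
We multiply the claim by $\sqrt{\Gamma_{t_1}\Gamma_{t_2}}$, whose integral is $(\frac45)^{d/2}$, and integrate. The Cauchy--Schwarz inequality and \eqref{variance} lead to
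\begin{equation}\label{clash}
\big(\tfrac45\big)^3\nu\leq\Big(\sqrt{V(t_1)}+\sqrt{V(t_2)}\Big)^2\leq\frac{\eps}{\beta\Lambda}\Big(\sqrt{a_1^{m\Lambda}-1}+\sqrt{a_2^{m\Lambda}-1}\Big)^2 .
\end{equation}
This is false if $\eps$ is small in terms of $m$.

For $m=3$ we have $\rho(\xi)=(\xi-1)^2(\xi+2)$, $\nu=0.112$, $a_1^2=\frac{28}{25}$ and $a_2^2=\frac74$. We may take $\Lambda=2$, because $\xi^2-1+2\frac{\xi+1}{\xi+2}<1.82$ for $0<\xi<\frac65$. Let $\eps\leq\frac1{64}$. Then $2\eps(1+\nu(\frac54)^3)\leq1$ and $\frac{\eps}{\beta\Lambda}=\frac{\eps}{2+3\eps}\leq\frac1{131}$. The left hand side of \eqref{clash} equals $0.057344$, while the right hand side is at most $(0.64+2.09)^2/131<0.057$.
\end{proof}

\begin{proposition}\label{prop:bound}
Let $U_{ad}=L^2(\Omega)$ and $y_0\geq-F$ with $F\geq0$. There is $M$, depending only on $m$ and $F$, such that every stationary control satisfies $\bar u\geq-M$ and $\bar y\geq-M$ in $\Omega$. If $m=3$ and $F=0$, then
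\begin{equation}\label{explicit}
\bar u\geq0.29\,\bar y-0.62,\qquad\bar u\geq-0.62,\qquad\bar y\geq-0.62 .
\end{equation}
\end{proposition}
\begin{proof}
We drop the bars. Since $u=-p$, Lemma~\ref{lem:contact} gives
\[
\Delta y=\phi(y)-u,\qquad\Delta u\leq\phi'(y)u+y+F\quad\mbox{ in }O.
\]

\emph{Step 1: a barrier principle.} Let $0<\eps\leq\eps_m$ and $s_1,b>0$. Put $g(s):=\eps s^m-b$ for $s\geq s_1$, and extend $g$ to $s<s_1$ by its tangent at $s_1$. Then $g$ is convex, $g'>0$, and $g\leq\phi$ on $[0,\infty)$. We claim that $u\geq g(y)$ in $\Omega$, provided that
\begin{alignat}{2}
N(s):=g'(s)\big(\phi(s)-g(s)\big)-\phi'(s)g(s)-s-F&\geq0\qquad&&\mbox{for }s\leq\tfrac32s_1,\label{barrier1}\\
b\,\phi'(s)-s-F&\geq0&&\mbox{for }s\geq s_1.\label{barrier2}
\end{alignat}
Suppose not. By Lemma~\ref{lem:contact}, the upper semicontinuous function $g(y)-u$ then attains a positive maximum $c$ over $O$ at some $x_0\in O$. Let $s:=y(x_0)$.

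Assume first that $s\leq\frac32s_1$. The function $z:=g(s)+g'(s)(y-s)-u-c$ satisfies $z\leq0$, $z(x_0)=0$ and
\[
\Delta z\geq g'(s)(\phi(y)-u)-\phi'(y)u-y-F=\big(g'(s)+\phi'(y)\big)z+r(y).
\]
Here $r$ is a continuous function with $r(s)=N(s)+c\,(g'(s)+\phi'(s))>0$. Hence $\Delta z\geq Cz+\delta$ near $x_0$ for some $C,\delta>0$. By Kato's inequality $(z+\delta/C)^+$ is subharmonic there. It has a maximum at $x_0$, so $z\equiv0$ near $x_0$. This contradicts $\Delta z\geq Cz+\delta$.

Now assume that $s>\frac32s_1$. On $O_1:=\{x\in O:y>s_1\}$ the function $\tilde u:=u+b+c$ satisfies $\tilde u\geq\eps y^m$, with equality at $x_0$. Moreover $\Delta y\geq y^m-\tilde u$, and $\Delta\tilde u\leq\phi'(y)\tilde u$ by \eqref{barrier2}. Thus
\[
Y(x):=s^{-1}y\big(x_0+s^{\frac{1-m}2}x\big),\qquad U(x):=(\eps s^m)^{-1}\tilde u\big(x_0+s^{\frac{1-m}2}x\big)
\]
satisfy the inequalities of Lemma~\ref{lem:touch}, and $Y(0)=U(0)=1$. At a point of $\partial O_1$ where $y=s_1$ we have $Y<\frac23$. Every other point of $\partial O_1$ lies on $\partial O$, and there $\liminf(\eps U-Y^m)\geq0$ by Lemma~\ref{lem:contact}. So the compactness hypothesis of Lemma~\ref{lem:touch} holds as well, and we have reached a contradiction.

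\emph{Step 2: choice of $g$.} In general we take $\eps=\eps_m$, $s_1=1$, $k:=m\eps$ and $b$ large. Then \eqref{barrier2} holds. On $[0,\frac32]$ we have $g'\geq k$ and $g\leq\eps(\frac32)^m-b<0$, so that
\[
N\geq k\big(b-\eps(\tfrac32)^m\big)-\tfrac32-F\geq0 .
\]
For $s\leq0$ we have $g(s)=ks+g(0)$ and $\phi(s)-s\phi'(s)\geq0$. Hence $N(s)\geq-kg(0)-F\geq0$.

For $m=3$ and $F=0$ we take $s_1=\frac52$, $\eps=\frac{29}{1875}<\frac1{64}$ and $b=\frac{41}{300}$. Condition \eqref{barrier2} holds since $3bs_1=1.025$. For $s\leq\frac52$ we find $g(s)=0.29s-0.62$ and
\begin{align*}
N(s)&=0.1798-1.0841s+1.86s^2-0.58s^3\\
&=0.58(2.5-s)(s-0.35)^2+0.004s^2+0.00195s+0.002175>0 .
\end{align*}
For $s\geq\frac52$ the quotient $N(s)/s=0.41(1+\eps)s-1-3\eps^2s^4$ is concave. It is positive at $s=\frac52$ and at $s=\frac{15}4$. This proves \eqref{barrier1}, and the convexity of $g$ gives the first inequality in \eqref{explicit}.

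\emph{Step 3: the negative parts.} On $\{y\geq-F\}$ we have $u\geq g(-F)$. On the open set $\{y<-F\}\subset O$ we have
\[
\tfrac12\Delta(y+F)^2\geq-(y+F)u\geq(y+F)u^-,\qquad\tfrac12\Delta(u^-)^2\geq-(y+F)u^-,
\]
the latter by Kato's inequality. Hence $(y+F)^2+(u^-)^2$ is subharmonic on this set. Its upper limits at the boundary are at most $g(-F)^2$ by Step~1. It follows that $u\geq g(-F)$ and $y\geq-F+g(-F)$ in $\Omega$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:cubic}}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
Both $u_1:=\bar u$ and $u_2:=u^*$ are stationary. Let $y_i$ be their states and $\mu_i$ their multipliers, and put
\[
v:=y_1-y_2,\qquad z:=u_1-u_2,\qquad E:=E(y_1,y_2),\qquad n:=y_1^-+y_2^- .
\]
Take $M$ from Proposition~\ref{prop:bound} and the corresponding $R$ from Lemma~\ref{lem:local}. With $Z_R:=\{x\in\Omega:\dist(x,Z)<R\}$ we then have
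\begin{equation}\label{known}
u_i,y_i\geq-M\ \mbox{ in }\Omega,\qquad u_i\geq\max(-W,-y_i)\ \mbox{ in }\Omega\setminus Z_R .
\end{equation}
Let $\omega$ be a smooth weight with $\omega>0$ and $|\nabla\omega|+|\Delta\omega|\leq\delta\omega$, where $\delta=\frac1{20}$. We abbreviate
\[
I:=\int_\Omega\omega(v^2+z^2)\,dx,\qquad I_Z:=\int_{Z_R}\omega\,dx .
\]
In this proof, $C$ depends only on $m$ and $F$. Testing the difference of the state equations with $\omega v$ gives
\begin{equation}\label{energy}
\int_\Omega\omega(|\nabla v|^2+E)\,dx=\int_\Omega\omega zv+\tfrac12v^2\Delta\omega\,dx\leq\tfrac{1+\delta}2I .
\end{equation}
Our first aim is the estimate
\begin{equation}\label{remainder}
-\int_\Omega\omega u_1D(y_2,y_1)\,dx\leq\Big(\frac3{16}+\frac{1+\delta}8\Big)I+CI_Z .
\end{equation}
With $D=D(y_2,y_1)$, its left hand side is bounded by
\[
\underbrace{\int_\Omega\omega u_1^-|D|\,dx}_{S_1}+\underbrace{\int_\Omega\omega u_1^+D^-\,dx}_{S_2}.
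\]

Outside $Z_R$ we have $u_1^-|D|\leq\frac3{16}v^2+\frac14E$ by \eqref{known} and \eqref{taylor}. Inside $Z_R$ we use $|D|\leq C(|y_1|+|y_2|)^{m-2}v^2$ and $(|y_1|+|y_2|)^{m-1}v^2\leq CE$. Distinguishing large and bounded values of $|y_1|+|y_2|$, we find $u_1^-|D|\leq M|D|\leq\frac14E+C$. By \eqref{energy}, $S_1$ is therefore bounded by the right hand side of \eqref{remainder}.

In $S_2$ there is no pointwise bound for $u_1^+$. However, $D(t,s)<0$ implies $|s|,|t|\leq3(s^-+t^-)$. Indeed, $s,t\geq0$ is then excluded by convexity, $s\geq0>t$ forces $s<|t|$, and $t\geq-s>0$ forces $t^{m-1}<2m|s|^{m-1}$. As $n\leq2M$, it follows that
\begin{equation}\label{Dminus}
D^-\leq Cn^2\,\mathbf 1_{\{y_1\leq6M\}}.
\end{equation}
By \eqref{known} we have $-u_iy_i^-\leq-(y_i^-)^2+C\mathbf 1_{Z_R}$. Testing the state equation for $y_i$ with $-\omega y_i^-$ thus yields
\begin{equation}\label{negative}
\int_\Omega\omega(|\nabla n|^2+n^2)\,dx\leq CI_Z .
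\end{equation}
We now apply \eqref{hardy} to $y_1$ with $\psi=\sqrt\omega\,n$ and $\gamma(s)=(7M+1)^{-2}(6M+1-s)^+$. This choice satisfies $\gamma'\leq-\gamma^2$ on $[-M,\infty)$. Since $u_1^+=-\Delta y_1+\phi(y_1)+u_1^-$ and $(\phi(y_1)+u_1^-)\gamma(y_1)\leq C$, we obtain from \eqref{Dminus} and \eqref{negative}
\[
S_2\leq C\int_\Omega u_1^+\gamma(y_1)\psi^2\,dx\leq C\big(\|\nabla\psi\|^2+\|\psi\|^2\big)\leq CI_Z .
\]
This proves \eqref{remainder}. The same estimate holds with the indices interchanged.

For $\omega\equiv1$, inequalities \eqref{basic} and \eqref{remainder} together with $\int(y_2-y_1)\,d\mu_1\leq0$ give $J(u_2)-J(u_1)\geq-C|Z_R|$. This is \eqref{main2}.

To prove \eqref{main1}, we test both adjoint equations with $\omega v$ and subtract. By \eqref{support} we have $\int\omega v\,d\mu_1\geq0\geq\int\omega v\,d\mu_2$. Moreover,
\[
-\Delta v+\phi'(y_1)v=z+D(y_2,y_1),\qquad-\Delta v+\phi'(y_2)v=z-D(y_1,y_2).
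\]
Hence, using \eqref{energy} in the last step,
\[
I+\int_\Omega\omega\big(u_1D(y_2,y_1)+u_2D(y_1,y_2)\big)\,dx\leq\int_\Omega z\,(2\nabla\omega\cdot\nabla v+v\Delta\omega)\,dx\leq3\delta I .
\]
Since $\frac38+\frac{1+\delta}4+3\delta<1$, we conclude from \eqref{remainder} that $I\leq CI_Z$.

Given $x_0\in\Omega$, we choose $\omega(x)=\exp(-\frac1{100}\sqrt{1+|x-x_0|^2})$. This weight is admissible, and $I_Z\leq C\exp(-\frac1{200}\dist(x_0,Z))$. Extend $v$ and $z$ by zero. Kato's inequality and the monotonicity of $\phi$ give $-\Delta|v|\leq|z|$ in $\R^d$. As $d\leq3$, this implies
\[
|v(x_0)|^2\leq C\int_{B_1(x_0)}v^2+z^2\,dx\leq CI ,
\]
and \eqref{main1} follows. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:cubic}:}
We begin with \eqref{ssc}. Let $u$ be stationary with state $y$. Then
\[
Q(v)=\|Lv-\tfrac12v\|^2+\int_\Omega|\nabla v|^2+\big(\tfrac34+3y^2+6uy\big)v^2\,dx .
\]
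Put $s_0:=6^{-1/2}$. Let $\gamma(s):=6s^-$ for $s\geq-s_0$ and $\gamma(s):=1/(s+2s_0)$ for $-0.62\leq s\leq-s_0$. This function is Lipschitz continuous with $\gamma'\leq-\gamma^2$, and $\gamma(y)y^3\leq0$. Thus \eqref{hardy} gives
\[
Q(v)\geq\|Lv-\tfrac12v\|^2+\int_\Omega Pv^2\,dx,\qquad P:=\tfrac34+3y^2+(6y+\gamma(y))u .
\]
We estimate $P$ by means of \eqref{explicit}.
\begin{itemize}
\item If $y\geq0$, then $P\geq0.75-3.72y+4.74y^2\geq\frac1{50}$.
\item If $-s_0\leq y\leq0$, then $P\geq\frac34$.
\item If $-0.62\leq y\leq-s_0$, then $6y+\gamma(y)=\frac{6(y+s_0)^2}{y+2s_0}\in[0,1.4]$, so that $P\geq1.25-1.4\cdot0.62>\frac1{50}$.
\end{itemize}
Hence $Q(v)\geq\|Lv-\frac12v\|^2+\frac1{50}\|v\|^2\geq\frac1{14}\|Lv\|^2$.

To pass from \eqref{ssc} to uniqueness we use the variable $w=-\Delta y$. The problem becomes that of minimizing $j(w):=J(w+(Gw)^3)$ over the closed convex set
\[
\mathcal W:=\{w\in L^2(\Omega):Gw\mbox{ satisfies \eqref{constraints}}\}.
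\]
By \eqref{split} we have $j(w)\geq\frac12\|w\|^2$. Furthermore $\nabla j(w)=w+\mathcal K(w)$, where
\[
\mathcal K(w)=y^3+G\big(y-y_0+3y^2(w+y^3)\big),\qquad y=Gw.
\]
The map $\mathcal K$ is compact, and Lipschitz continuous on bounded sets. Let $\Pi$ be the projection onto $\mathcal W$ and consider the flow
\[
w'=\Pi(-\mathcal K(w))-w,\qquad w(0)\in\mathcal W .
\]
Since the Slater condition holds, its equilibria correspond exactly to the stationary controls. The formula
\[
w(t)=e^{-t}w(0)+\int_0^te^{s-t}\,\Pi(-\mathcal K(w(s)))\,ds
\]
shows that $w(t)\in\mathcal W$, and the variational inequality for $\Pi$ gives $\frac{d}{dt}j(w)\leq-\|w'\|^2$. Every orbit is therefore global and bounded. By the same formula it is relatively compact, so it accumulates at an equilibrium $\bar w$.

We have $j''(\bar w)[\zeta,\zeta]=Q(G\zeta)$, so by \eqref{ssc} the functional $j$ is uniformly convex on a closed ball around $\bar w$. In this ball $\bar w$ is the only equilibrium, and $j(w)\geq j(\bar w)+c\|w-\bar w\|^2$ for $w\in\mathcal W$. An orbit that comes sufficiently close to $\bar w$ cannot leave the ball and hence converges to $\bar w$.

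The basins of attraction of the equilibria are thus disjoint, relatively open sets that cover $\mathcal W$. As $\mathcal W$ is connected, there is exactly one equilibrium. Global minima exist and are stationary, which completes the proof. \qed

\section{Error Analysis}\label{sec:error}
We return to general $\alpha>0$ and adopt the hypotheses on the meshes used in \cite{ADH2}.

\begin{assumption}\label{ass:mesh}
$\Omega\subset\R^2$ is a convex polygon, the family $\{\mathcal T_h\}$ is quasi-uniform, $K$ is a union of closed triangles of each $\mathcal T_h$, and $y_a\in W^{2,\infty}(\Omega)$.
\end{assumption}

For $R>0$ let $\mathcal S_h(R)$ be the set of stationary controls of $(\mathbb P_h)$ that have an adjoint state with $\|\bar p_h\|\leq R$. The next theorem gives the rate of \cite[Theorem~3.1]{ADH2} with an arbitrary bound $R$ in place of $\kappa\eta$.

\begin{theorem}\label{thm:error}
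Suppose that Assumption~\ref{ass:mesh} and the hypotheses of Theorem~\ref{thm:level} or Theorem~\ref{thm:cubic} hold. Let $R>0$ be such that $\mathcal S_h(R)\neq\emptyset$ along a sequence $h\to0$. Then $(\mathbb P)$ has a unique global minimum $\bar u$. For all sufficiently small $h$ the set $\mathcal S_h(R)$ has at most one element $\bar u_h$, and for $1<s<2$
\begin{equation}\label{rate}
\|\bar u_h-\bar u\|+\|\bar y_h-\bar y\|_{H^1(\Omega)}+\|\bar y_h-\bar y\|_{L^\infty(\Omega)}\leq c_s\sqrt{|\ln h|}\,h^{\frac32-\frac1s},
\end{equation}
with $c_s$ independent of $h$. If $U_{ad}=L^2(\Omega)$ and $R$ is large enough, then for all sufficiently small $h$ the set $\mathcal S_h(R)$ consists of the unique global minimum of $(\mathbb P_h)$.
\end{theorem}
\begin{proof}
For $u$ in a bounded subset of $L^2(\Omega)$ we have the standard estimate
\begin{equation}\label{fe1}
\|(\cG_h-\cG)(u)\|+h\|(\cG_h-\cG)(u)\|_{H^1(\Omega)}+h\|(\cG_h-\cG)(u)\|_{L^\infty(\Omega)}\leq ch^2,
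\end{equation}
see \cite{CM}. Combining it with the same estimate for the linearized equation gives
\begin{equation}\label{fe2}
\|\cG_h'(u)z-\cG'(u)z\|_{L^\infty(\Omega)}\leq ch\|z\| .
\end{equation}
Recall also that $\cG''(u)[z,z]=-\cG'(u)\big(\phi''(y)(\cG'(u)z)^2\big)$, and likewise for $\cG_h$.

\emph{Convergence.} Let $\bar u_h\in\mathcal S_h(R)$. By \eqref{projection} these controls are bounded in $L^2(\Omega)$, so their states are uniformly bounded. The Ritz projection $R_hz_0$ converges uniformly to $z_0$. For small $h$ and some $\delta>0$, the support condition and \eqref{adjointh} with $v_h=\bar y_h-R_hz_0$ therefore give
\[
\delta|\bar\mu_h|(\Omega)\leq\int v_h\,d\bar\mu_h=(\bar p_h,\bar u_h-\phi(\bar y_h)+\Delta z_0)+(\phi'(\bar y_h)\bar p_h-\bar y_h+y_0,v_h)\leq c .
\]
Every sequence $h\to0$ thus has a subsequence along which $\bar u_h\rightharpoonup u$ and $\bar\mu_h\overset{*}{\rightharpoonup}\mu$. Then $\bar y_h\to\cG(u)$ uniformly, and $\cG_h'(\bar u_h)$ converges in norm to the compact operator $\cG'(u):L^2(\Omega)\to C(\bar\Omega)$. Hence $\bar p_h=\cG_h'(\bar u_h)^*(\bar y_h-y_0+\bar\mu_h)$ converges strongly in $L^2(\Omega)$, and so does $\bar u_h$.

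The limit $u$ is feasible and satisfies \eqref{adjoint}--\eqref{support} with the multiplier $\mu$. By Theorem~\ref{thm:level} or \ref{thm:cubic} it is the unique global minimum $\bar u$. Consequently all elements of $\mathcal S_h(R)$ tend to $\bar u$. For small $h$ their multipliers are supported in a fixed open set $\Omega_0\subset\subset\Omega$ that contains $K\cup\{\bar y=y_b\}$.

\emph{Uniqueness.} Put $\cL(u,\mu):=J(u)+\int\cG(u)\,d\mu$ and define $\cL_h$ analogously. Every multiplier $\mu$ of $\bar u$ satisfies
\[
\partial_u^2\cL(\bar u,\mu)[z,z]=Q(\cG'(\bar u)z)\geq\tfrac\alpha{14}\|z\|^2
\]
by \eqref{ssc}. If $u_h\to\bar u$ and $\bar\mu_h\overset{*}{\rightharpoonup}\mu$, then $\partial_u^2\cL_h(u_h,\bar\mu_h)\to\partial_u^2\cL(\bar u,\mu)$ in norm, by \eqref{fe1}, \eqref{fe2} and the compactness of $\cG'(\bar u)$. Arguing by contradiction, we find a ball around $\bar u$ on which $\partial_u^2\cL_h(\cdot,\bar\mu_h)\geq\frac\alpha{20}$ for all small $h$ and all multipliers under consideration. For $u\in U_{ad}$ in this ball it follows that
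\begin{equation}\label{growthh}
\cL_h(u,\bar\mu_h)-\cL_h(\bar u_h,\bar\mu_h)\geq\tfrac\alpha{40}\|u-\bar u_h\|^2 .
\end{equation}
If $u$ is feasible for $(\mathbb P_h)$, the left hand side is at most $J_h(u)-J_h(\bar u_h)$. Applying this to two elements of $\mathcal S_h(R)$ in both orders shows that they coincide.

\emph{The error estimate.} Fix a multiplier $\bar\mu$ of $\bar u$ and put $e:=\|\bar u_h-\bar u\|$. By \eqref{ssc} we have $\cL(\bar u_h,\bar\mu)\geq\cL(\bar u,\bar\mu)$ for small $h$. Adding \eqref{growthh} with $u=\bar u$ gives
\begin{align*}
\tfrac\alpha{40}e^2\leq{}&\underbrace{(J-J_h)(\bar u_h)-(J-J_h)(\bar u)}_{S_1}+\underbrace{\int(\bar y_h-\bar y)\,d(\bar\mu-\bar\mu_h)}_{S_2}\\
&+\underbrace{\int(\cG_h-\cG)(\bar u)\,d\bar\mu_h-\int(\cG_h-\cG)(\bar u_h)\,d\bar\mu}_{S_3}.
\end{align*}
By \eqref{fe1} we have $S_1\leq ch^2$. Let $I_h$ denote Lagrange interpolation. Since $\bar y$ is feasible at the nodes, $\bar y_h\leq y_b$ in $\Omega$ and $\bar y_h\geq I_hy_a$ on $K$, we get
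\[
S_2\leq\int_K(y_a-I_hy_a)\,d\bar\mu_a\leq ch^2 .
\]
The adjoint state, and hence $\bar u$, belongs to $W^{1,s}(\Omega)$. The interior estimate of \cite[Theorem~3.5]{NPR}, in the form quoted in \cite{ADH2}, reads
\[
\|(\cG_h-\cG)(\bar u)\|_{L^\infty(\Omega_0)}\leq c|\ln h|\,h^{3-\frac2s}\big(\|\bar u\|_{W^{1,s}(\Omega)}+1\big).
\]
By \eqref{fe2}, $(\cG_h-\cG)(\bar u_h)$ and $(\cG_h-\cG)(\bar u)$ differ by at most $che$. Thus $S_3\leq c|\ln h|h^{3-2/s}+che$, and Young's inequality yields the bound for $e$. The bounds for the states follow from \eqref{fe1} and the local Lipschitz continuity of $\cG$.

Finally, let $U_{ad}=L^2(\Omega)$. For small $h$ the controls $-\Delta z_0+\phi(R_hz_0)$ are bounded and have the strictly feasible states $R_hz_0$. Hence $(\mathbb P_h)$ has global minima, they are stationary, and their adjoint states $\bar p_h=-\alpha\bar u_h$ are bounded independently of $h$. This proves the last assertion.
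\end{proof}

\section{Examples}\label{sec:examples}
Both examples have no state constraints. We use the variables \eqref{scaling}, so that $\alpha=\sigma=1$ and the domain is $\lambda\Omega$. Small values of the original parameter $\alpha$ correspond to large $\lambda$.

The first example shows that $\sigma$ cannot be replaced in Theorem~\ref{thm:level} by $\theta\sigma$ with $\theta<1$ independent of $m$. It also shows that the conclusion of Theorem~\ref{thm:main} cannot in general be improved to $\bar u=u^*$, even for $F=0$.

\begin{proposition}\label{prop:ex1}
Let $\theta<1$ and $U_{ad}=L^2(\Omega)$. For every sufficiently large $m$ and all sufficiently small $\alpha$, depending on $m$, there is a bounded desired state $y_0\geq\theta\sigma$ for which $(\mathbb P)$ has a stationary control that is not a local minimum.
\end{proposition}
\begin{proof}
We first find $\Psi,v\in C_c^\infty(\R^d)$ such that
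\[
Q_\infty:=\int_{\R^d}v^2+(-\Delta v+e^\Psi v)^2+(e^\Psi-\Delta\Psi)e^\Psi v^2\,dx<0 .
\]
Let $v=x_1^{3/2}\zeta_r(x_1)\zeta(x_2,\ldots,x_d)$ with a fixed $\zeta\in C_c^\infty(\R^{d-1})$, $\zeta\neq0$. The cut-off function $\zeta_r$ is supported in $[r,2]$, equals $1$ on $[2r,1]$ and satisfies $|\zeta_r^{(k)}(x_1)|\leq Cx_1^{-k}$ for $k\leq2$. Choose $\Psi$ with $e^\Psi=\frac34x_1^{-2}$ near $\supp v$. Then $(-\Delta+e^\Psi)x_1^{3/2}=0$ there, so the first two terms of $Q_\infty$ stay bounded as $r\to0$. The third equals $-\frac{15}{16}\int x_1^{-1}\zeta_r^2\zeta^2\,dx$ and tends to $-\infty$. We fix $r$ with $Q_\infty<0$.

Let $Y:=(e^\Psi/m)^{1/(m-1)}$ and $U:=-\Delta Y+\phi(Y)$. Then $\phi'(Y)=e^\Psi$ and
\[
U\phi''(Y)=e^\Psi\Big(\frac{m-1}me^\Psi-\Delta\Psi-\frac{|\nabla\Psi|^2}{m-1}\Big).
\]
Hence the form $Q(v)$ associated with $\bar y=Y$ and $\bar p=-U$ tends to $Q_\infty$ as $m\to\infty$. Eliminating the control from the first order conditions gives the equation
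\[
\mathcal A[y]:=y+(-\Delta+\phi'(y))(-\Delta y+\phi(y))=y_0 .
\]
As $m\to\infty$ we have $Y\to1$ and $U\to0$ in $C^2(\R^d)$, so $\mathcal A[Y]\to1$ uniformly. Fix $m$ so large that $Q(v)<0$ and $\inf\mathcal A[Y]>\theta$. Outside a compact set, $Y$ equals a constant $\kappa>0$ and $\mathcal A[Y]$ equals $\tau:=\kappa+\phi'(\kappa)\phi(\kappa)>\theta$.

It remains to attach the boundary values. Let $y$ be a globally optimal state on $\lambda\Omega$ for the constant desired state $\tau$. The uniformly convex function $\frac12(s-\tau)^2+\frac12\phi(s)^2$ has its minimum at $\kappa$. We use \eqref{split} and compare $y$ with a function that equals $\kappa$ outside a boundary strip of width one. This gives
\[
\int_{\lambda\Omega}|\Delta y|^2+(y-\kappa)^2\,dx=o(\lambda^d)\qquad\mbox{as }\lambda\to\infty .
\]
For any fixed radius there is thus a ball in $\lambda\Omega$ on which this integral tends to zero. By interior regularity for the optimality system, $y-\kappa\to0$ in $C^4$ on the concentric ball $B$ of half the radius.

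We choose the radius large and translate so that $\supp\Psi\cup\supp v\subset B$. Let $\chi\in C_c^\infty(B)$ equal $1$ near these supports, and put $\tilde y:=y+\chi(Y-y)$. For large $\lambda$ we have $y_0:=\mathcal A[\tilde y]\geq\theta$. The state $\tilde y$ is stationary for this $y_0$, and the second derivative of the objective along $\tilde y+tv$ at $t=0$ is $Q(v)<0$.
\end{proof}

The second example shows that control bounds, which are admissible in Theorem~\ref{thm:level}, cannot be admitted in Theorems~\ref{thm:main} and \ref{thm:cubic}.

\begin{proposition}\label{prop:ex2}
Let $d=2$, $m=3$, $u_a=0$ and $u_b=\infty$. For all sufficiently small $\alpha$ there are a bounded desired state $y_0\geq0$ and a local minimum $\bar u$ of $(\mathbb P)$ such that every global minimum $u^*$ satisfies
\[
\|\cG(\bar u)-\cG(u^*)\|_{L^\infty(\Omega)}\geq c\,\sigma|\ln\alpha|^{1/6},
\]
with $c>0$ independent of $\alpha$.
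\end{proposition}
\begin{proof}
We may assume that $B_R\subset\lambda\Omega\subset B_{CR}$, where the balls are centred at $0$ and $R$ is proportional to $\lambda$. Let $A:=(\ln R)^{9/10}$, $y_0:=A\mathbf 1_{B_1}$ and $\ell(u):=\int_{B_1}\cG(u)\,dx$. Then
\[
I(u):=J(u)-J(0)=\tfrac12\|y\|^2+\tfrac12\|u\|^2-A\ell(u).
\]
We claim that for large $R$ no $u\geq0$ satisfies both $\ell(u)=1$ and $I(u)\leq0$. Otherwise \eqref{split} gives $\|y\|^2+\|\Delta y\|^2\leq2A$, and hence $\|y\|_{C^{0,1/2}(\bar B_2)}\leq C\sqrt A$. There is $x_0\in B_1$ with $y(x_0)\geq1/\pi$, so that $y\geq\frac14$ for $r:=|x-x_0|\leq A^{-2}$. On the annulus $A^{-2}<r<R/2$ consider
\[
\underline y:=\frac{c_0}A\Big(\ln\big(1+\tfrac Ar\big)-\ln\big(1+\tfrac{2A}R\big)\Big),\qquad\Delta\underline y=\frac{c_0}{r(r+A)^2}.
\]
Since $\ln^3(1+s)\leq Cs^3(1+s)^{-2}$ for $s>0$, we have $\Delta\underline y\geq\underline y^3$ for a small absolute constant $c_0$. Moreover $\Delta y\leq y^3$, and $y\geq\underline y$ on the boundary of the annulus. By comparison, $y\geq\underline y\geq c_0/(4r)$ for $A\leq r\leq R/8$. Thus $\|y\|^2\geq c\ln\frac{R}{8A}>2A$, a contradiction.

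A minimizer $\bar u$ of $I$ over the weakly closed set $\{u\geq0:\ell(u)\leq1\}$ satisfies $I(\bar u)\leq0$. By the claim $\ell(\bar u)<1$, so $\bar u$ is a local minimum of $(\mathbb P)$.

Now let $H:=(\ln R)^{1/6}$ and $u:=H^3\mathbf 1_{B_2}$. For large $R$ the comparison principle gives
\[
\tfrac23H\big(1-\tfrac14|x|^2\big)^+\leq y\leq H,\qquad y\leq\frac{\sqrt2}{|x|-2}\quad\mbox{for }|x|>2 .
\]
Hence $I(u)\leq C\ln R-\frac\pi2AH\leq-AH$, because $AH=(\ln R)^{16/15}$. Since $I\geq-A\ell$, every global minimum satisfies $\ell(u^*)\geq H$. The two states therefore differ by at least $(H-1)/\pi$ at some point of $B_1$.
\end{proof}

\end{document}
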